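\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{A Sharp Threshold for Stable Algorithms in\\ Higher-Order Quasi-Monte Carlo from Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent algorithms select $n$ points from i.i.d.\ uniform samples in $[0,1)^d$ so that their plain average has integration error $\tO(1/n)$. For integrands with $r$ mixed derivatives, freely chosen points achieve $\tO(n^{-r})$. We ask how much of this speedup a selection algorithm can recover. For fixed $d$ and $r$, and $n$ a power of two, we prove the following.
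\begin{enumerate}
\item A polynomial-time algorithm selects $n$ out of $(1+o(1))n$ samples with worst-case error $\tO(n^{-1-(r-1)/d})$ over integrands whose mixed derivatives up to order $r$ are bounded in $L^1$. It is \emph{stable}: redrawing one sample typically changes few selected points.
\item For $r\ge3$ this exponent is optimal among all stable algorithms that use $O(n)$ samples. Past it, with high probability, any two good subsets differ in polynomially many points.
\item Assuming that sparse learning with errors is hard for short secrets, no polynomial-time algorithm improves $1/n$ by a given power of $n$ once $d$ is a large enough constant.
\end{enumerate}
These barriers are algorithmic: with high probability, $(1+\varepsilon)n$ samples do contain a subset of error $\tO(n^{-r})$.
\end{abstract}

\section{Introduction}

To estimate $\bar f=\int_{[0,1)^d}f$, one averages $f$ over a set $A$ of $n$ points and incurs the error $\err(A,f)=n^{-1}\sum_{z\in A}f(z)-\bar f$. Monte Carlo methods need only random samples, but converge at rate $n^{-1/2}$. Quasi-Monte Carlo (QMC) methods converge faster, but dictate the points. This article concerns the approach in between, where one draws $N$ i.i.d.\ uniform samples and selects $n$ of them without looking at $f$.

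\para{Measuring Smoothness} For worst-case guarantees, let
\[
V_r(f)=\sum_{\alpha\in\{0,\dots,r\}^d}\|\partial^\alpha f\|_{L^1},\qquad
e_r(A)=\sup_{V_r(f)\le1}|\err(A,f)|,
\]
where the derivatives are assumed continuous. Thus $V_r$ is an order-$r$ version of the Hardy--Krause variation, and $e_1$ is controlled by the Koksma--Hlawka inequality. For mean squared guarantees, let
\[
\sigma_s(f)^2=\sum_{\bk\in\Z^d\setminus\{0\}}\bar\bk^{2s}|\widehat f_\bk|^2,\qquad \bar\bk=\prod_i\max(1,|\bk_i|).
\]
Then $\sigma_{1/2}$ is the smoothed-out variation $\sigma_{\mathsf{SO}}$ of \cite{BJ25}, and $\sigma_1$ is the $\ell_2$ Hardy--Krause variation $\sigma_{\mathsf{HK}}$.

\para{QMC from Random Samples} Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR19} obtained $e_1(A)=\tO(1/n)$ from $(1+\varepsilon)n$ samples.\footnote{Throughout, $d,r,s,\varepsilon$ are fixed and $n$ is a large power of two. Constants, the powers of $\log n$ hidden in $\tO$, and the degrees of polynomial running times may depend on the fixed parameters. Our algorithm uses real arithmetic.} Bansal and Jiang \cite{BJ25} obtained root mean squared error $\tO(\sigma_{\mathsf{SO}}(f)/n)$ from $n^2$ samples. Chen, Jha and Jiang \cite{CJJ26} explained this bound by showing that $\sigma_{\mathsf{SO}}$ is equivalent to a shift-averaged Haar--Besov seminorm of order $1/2$. Using that characterization, Ezeunala, Jha and Jiang \cite{EJJ26} brought the number of samples down to $(1+\varepsilon)n$.

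\para{The $1/n$ Barrier} None of these guarantees improves on $1/n$ for smoother $f$. Classical QMC does: higher-order nets converge at rate $\tO(n^{-r})$ \cite{Dic08}. Random nodes also give higher-order rates if unequal weights are allowed (see, e.g., \cite{NSU26}). Can an algorithm obtain higher-order QMC by selection alone?

\para{Our Contribution} We determine the best exponent for the following class of algorithms when $r\ge3$, and attain it in polynomial time.

\begin{definition}[Stability]
Run a selection algorithm on the samples, and again after one uniformly chosen sample is redrawn. The algorithm is \emph{stable} if, given the two inputs, the runs can be coupled so that with overall probability $1-o(1)$ their outputs differ in $n^{o(1)}$ points.
\end{definition}

\begin{theorem}[Algorithm]\label{thm:alg}
For every $d\ge1$ and integer $r\ge2$, a stable polynomial-time algorithm selects a set $A$ of $n$ out of $(1+o(1))n$ samples such that:
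\begin{enumerate}
\item[(i)] $e_r(A)\le\tO(n^{-1-(r-1)/d})$ with probability $1-n^{-\omega(1)}$;
\item[(ii)] $\E[\err(A,f)^2]^{1/2}\le\tO(n^{-1-(s-1/2)/d})\,\sigma_s(f)$ for all $s\in[1/2,r]$ and $f\in L^2([0,1)^d)$.
\end{enumerate}
\end{theorem}

At $s=1/2$, part (ii) is the Bansal--Jiang bound up to logarithms. At $s=1$ it improves the Koksma--Hlawka rate $\sigma_{\mathsf{HK}}(f)/n$ by a factor of about $n^{1/(2d)}$.

\begin{theorem}[Optimality among stable algorithms]\label{thm:stable}
Let $N=O(n)$.
\begin{enumerate}
\item[(i)] Let $r\ge3$ and $\beta>(r-1)/d$. There is $c>0$ such that, with probability $1-o(1)$, any two distinct $n$-subsets of the samples with $e_r\le n^{-1-\beta}$ differ in more than $n^c$ points. No stable algorithm finds such a subset with probability $1-o(1)$.
\item[(ii)] Let $\beta>\max(s,2)/d$. No stable algorithm has $\E[\err(A,f)^2]^{1/2}\le n^{-1-\beta}\sigma_s(f)$ for all $f$.
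\end{enumerate}
\end{theorem}

So for $r\ge3$ the optimal worst-case exponent of stable algorithms is exactly
\[
1+\frac{r-1}{d}.
\]
The first mixed derivative is worth a factor $1/n$, and each further one is worth only $n^{-1/d}$. The curse of dimensionality, which QMC avoids, returns just past the known guarantees.

For arbitrary polynomial-time algorithms we prove a conditional bound. It rests on sparse learning with errors (LWE), stated in Assumption~\ref{as:lwe}. Below, $\|f\|_{\mathsf H,r}$ is the order-$r$ analogue of the seminorm of \cite{CJJ26} (see Section~\ref{sec:prelim}).

\begin{theorem}[Conditional hardness]\label{thm:lwe}
Fix an integer $r\ge1$, and $\kappa\ge1$, $\beta>0$. Consider polynomial-time algorithms that select $n$ out of $N\le n^\kappa$ samples so that $\Pr[|\err(A,f)|>n^{-1-\beta}\|f\|]\le1/10$ for every $f$. For every sufficiently large constant $d$, no such algorithm exists
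\begin{enumerate}
\item[(i)] for $\|f\|=\|f\|_{\mathsf H,r}$, if sparse LWE is hard for uniform secrets;
\item[(ii)] for $\|f\|=V_r(f)$ or $\|f\|=\sigma_r(f)$, if sparse LWE is hard for short secrets.
\end{enumerate}
\end{theorem}

For comparison, the appendix verifies that much better subsets are present in the sample.

\begin{proposition}\label{prop:exist}
Let $r\ge2$ and $\varepsilon\in(0,1]$. With probability $1-n^{-\omega(1)}$, a set of $(1+\varepsilon)n$ samples contains an $n$-subset with $e_r\le\tO(n^{-r})$.
\end{proposition}

For example, when $d=2$ and $r=3$, stable algorithms stop at $n^{-2}$ although $\tO(n^{-3})$ is available.

\para{What Remains Open} For $r=2$, our bounds only place the stable exponent in $[1+1/d,1+2/d]$ (use $e_3\le e_2$). For root mean squared error with $s\ge2$, our two exponents differ by $1/(2d)$. Theorem~\ref{thm:lwe} does not give the exact polynomial-time exponent, and we do not claim that the earlier algorithms are stable.

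\para{Related Work} Deriving lower bounds for stable algorithms from gaps between solutions is the overlap gap method \cite{Gam21}. Vafa and Vaikuntanathan \cite{VV25} proved lattice-based hardness for balancing dense random vectors in growing dimension and for number partitioning. Unbiased local rules that are exact on polynomials go back to Haber \cite{Hab69}, and polynomial-exact local formulas also appear in Ercan's work on vector balancing \cite{Erc26}. Kuperberg \cite{Kup06} used Archimedes' theorem to build cubature formulas. Suzuki and Goda \cite{SG25} studied when random points contain a $(0,m,d)$-net.

\para{Roadmap} Section~\ref{sec:overview} outlines the ideas and Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:alg}, \ref{sec:stable} and \ref{sec:lwe} prove the three theorems in order.

\section{Overview}\label{sec:overview}

\subsection{Why Earlier Analyses Stop at $1/n$}
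The algorithms of \cite{BJ25,EJJ26} attach a vector of dyadic or Haar features to each sample. In each direction, they keep the total discrepancy about as small as the norm of one vector. A single point changes the sum of even a linear function by a constant, so this guarantee cannot go below $1/n$.

\subsection{Our Approach}
\para{Balancing Blocks} We balance \emph{blocks} in place of points. A block is a polylogarithmic set of samples in a cube of side $\ell\approx n^{-1/d}$ that integrates polynomials on that cube almost exactly. Smooth functions barely see the error of a block, so its low-frequency features can be given very large weights. Blocks must also be unbiased, since small biases would add up over the cubes. To arrange this, we lift each coordinate to the sphere $S^2$ and use rotation invariance.

\para{Isolation} If two good subsets differ in $t$ points, those points must nearly cancel in each coordinate. We show that cancellation to second order at scale $\ell$ has probability about $\ell^t$ per coordinate. There are about $N^t$ choices of points, so small differences disappear once $N\ell^d\ll1$. This is the scale at which the cubes of our algorithm become empty.

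\para{Hardness} We turn noisy modular equations into uniform points $z$ labelled by $g(z)\bmod1$, for a secret function $g$. Error below $1/n$ makes the sum of the selected labels predictable modulo $1$, which distinguishes them from random labels.

\section{Preliminaries}\label{sec:prelim}

\para{Basic Notation} Write $n=2^m$. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-cm^2})$ for a constant $c>0$. Multiplying by $\poly(n)$ keeps it negligible. Let $\nu_A=\sum_{z\in A}\delta_z-n\,\mathrm{Leb}$, so that $\err(A,f)=\nu_A(f)/n$. Let $e_\bk(z)=\exp(2\pi i\langle\bk,z\rangle)$.

\para{Haar Functions} For $\bj\in\Z_{\ge0}^d$, put $|\bj|=\sum_i\bj_i$ and $S=\{i:\bj_i\ge1\}$. A Haar function of level $\bj$ is
\[
\chi(z)=1_R(z)\prod_{i\in S}(-1)^{\text{the $\bj_i$-th binary digit of }z_i},
\]
where $R$ is a dyadic box with sides $2^{-\max(\bj_i-1,0)}$. These functions form an orthogonal basis of $L^2$. With $P_\bj$ the projection onto level $\bj$, define $\|f\|_{\mathsf H,r}^2=\sum_{\bj\ne0}2^{2r|\bj|}\|P_\bj f\|_2^2$.

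\para{Tools} We use three known results.
\begin{enumerate}
\item[(T1)] \emph{Gram--Schmidt walk} \cite{BDGL18}. Given vectors $v_i$ of norm at most $1$ and numbers $x_i\in[-1,1]$, one can sample signs $\tilde x_i$ in polynomial time so that $\sum_i(\tilde x_i-x_i)v_i$ is $O(1)$-sub-Gaussian.
\item[(T2)] \emph{Matrix Chernoff bound} \cite{Tro12}. Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $1/\lambda$, has mean $I$. Then it is $\succeq I/2$ except with probability $De^{-\lambda/8}$.
\item[(T3)] \emph{Local limit theorem.} Let $\varphi:(S^2)^d\to\R^b$ be a real-analytic embedding with mean zero and nonsingular covariance under the uniform measure. For all $j$ at least some $j_0$, the sum of $j$ independent copies of $\varphi$ has density $O(j^{-b/2})$ everywhere and $\Omega(j^{-b/2})$ on the ball of radius $\sqrt j$.
\end{enumerate}
For (T3), the image of $\varphi$ lies in no hyperplane and so has finite type. Hence the characteristic function decays polynomially \cite[VIII.3.2]{Ste93}, and the normalized densities converge uniformly to a Gaussian density \cite[Theorem 19.1]{BR76}.

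\section{Algorithm and Analysis}\label{sec:alg}

\subsection{Algorithm}
Let $B$ be the power of two in $[m,2m)$. We use two subroutines, which are analyzed in Section~\ref{sec:sub}.

\begin{lemma}[Blocks]\label{lem:block}
Let $Q$ be a cube and $K=\Theta(m^{12})$ a power of two. There is a polynomial-time procedure that takes $(1+O(1/m))K$ i.i.d.\ uniform points in $Q$, fails with negligible probability, and otherwise selects $K$ of them. Conditionally on success, the measure $\nu=\sum_{z\text{ selected}}\delta_z-K\,\mathrm{Unif}(Q)$ satisfies $\E\nu=0$, and
\[
|\nu(p)|\le O(n^{-r-1})\sup_Q|p|
\]
for every polynomial $p$ of degree less than $r$ in each variable.
\end{lemma}

\begin{lemma}[Balancing]\label{lem:bal}
Let $(Y_Q)$ be at most $\poly(n)$ mean-zero random vectors of norm at most $1$, in dimension at most $\poly(n)$. Suppose we receive $B+2$ copies of each, all independent. Call $B-2$ of the copies \emph{passive} and four \emph{active}. A polynomial-time procedure keeps the passive copies and two active copies of each $Y_Q$, so that the sum $W$ of all kept vectors satisfies
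\[
\Pr[|\langle\theta,W\rangle|>3m^4]\le\negl\qquad\text{for every fixed unit vector }\theta.
\]
Its choices depend on the passive copies only through $W_0+\xi$, where $W_0$ is their sum and $\xi\sim\mathcal N(0,m^2I)$ is independent noise.
\end{lemma}

\para{Algorithm Description} Choose a negative power of two $\ell$ so that $K=n\ell^d/B$ lies in $[m^{12},2^dm^{12})$. Then $\ell=\tO(n^{-1/d})$. Partition $[0,1)^d$ into cubes $Q$ of side $\ell$.
\begin{enumerate}
\item Split the samples by index into $B+2$ layers, each of size $\lceil(1+C/m)K\ell^{-d}\rceil$ for a large constant $C$. In each layer, apply Lemma~\ref{lem:block} to the first samples that fall in each cube.
\item To a block with measure $\nu$, attach the vector
\[
Y=m^{-C}\Big((\nu(R))_R,\ (\nu(e_\bk)/\omega_\bk)_{0<\|\bk\|_\infty\le n^4}\Big),\qquad \omega_\bk=\bar\bk^{1/2}\min(1,\ell\bar\bk)^r .
\]
Here $R$ runs over dyadic boxes with all sides at least $1/n$, and each complex entry counts as two real ones.
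\item Use Lemma~\ref{lem:bal} to keep $B$ blocks in each cube, with the first $B-2$ layers passive. Output their union $A$.
\end{enumerate}
If a cube has too few samples or a block fails, output the first $n$ samples.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm uses $(1+O(1/m))n$ samples. By a Chernoff bound and Lemma~\ref{lem:block}, Step 1 fails with negligible probability. Condition on its success. The blocks are then independent, identically distributed within each cube, and satisfy $\E Y=0$.

We check that $\|Y\|\le1$. The measure $\nu$ has total variation at most $2K$, so $\sum_R|\nu(R)|\le2K(m+1)^d$. If $\ell\bar\bk\le1$, then on $Q$ the function $e_\bk$ is within $O((\ell\bar\bk)^r)$ of its Taylor polynomial of degree $r-1$. Lemma~\ref{lem:block} therefore gives $|\nu(e_\bk)|\le O(K)\min(1,\ell\bar\bk)^r$ for all $\bk$. Before scaling, the Fourier entries have squared norm $O(K^2)\sum_\bk1/\bar\bk=O(K^2m^d)$. So Lemma~\ref{lem:bal} applies when $C$ is large. Every cube keeps $B$ blocks, so $\nu_A$ is the sum of the kept block measures.

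\para{Worst-Case Error} Apply Lemma~\ref{lem:bal} to the coordinate directions. Except with negligible probability, $|\nu_A(R)|=\tO(1)$ for all the boxes $R$. Dyadic decomposition extends this to anchored boxes with corners on the $1/n$ grid. Rounding a corner to the grid costs $O(1)$, so it holds for all anchored boxes.

By Taylor's formula in each variable, $f$ is a signed mixture, of total weight $O(V_r(f))$, of products $\prod_ig_i(z_i)$. Each $g_i$ is a monomial of degree less than $r$ or a function $(z_i-y_i)_+^{r-1}$. Write $g_i=p_i+u_i$, where $u_i$ is the restriction of $g_i$ to the grid interval of length $\ell$ containing $y_i$ (and $u_i=0$ for a monomial).

The product $\prod_ip_i$ is a bounded polynomial on each cube, so $|\nu_A(\prod_ip_i)|=O(n^{-r})$. Every other term in $\prod_i(p_i+u_i)$ has a factor $u_i$, whose supremum and total variation are $O(\ell^{r-1})$. Such a term is a signed mixture of indicators of anchored boxes with total weight $O(\ell^{r-1})$. Hence $|\nu_A(f)|\le\tO(\ell^{r-1})V_r(f)$, which is (i).

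\para{Mean Squared Error} Write $f-\bar f=f_0+f_1$, where $f_0$ holds the frequencies with $\|\bk\|_\infty\le n^4$. Then $\nu_A(f_0)=m^C\langle\theta,W\rangle$ for a fixed vector $\theta$ with
\[
\|\theta\|^2\le\sum_{\bk\ne0}\omega_\bk^2|\widehat f_\bk|^2\le\ell^{2s-1}\sigma_s(f)^2,
\]
since $\min(1,x)^r\le x^{s-1/2}$. So $|\nu_A(f_0)|\le\tO(\ell^{s-1/2})\sigma_s(f)$ outside a negligible event. On that event, and when Step 1 fails, we use $|\nu_A(f_0)|\le\poly(n)\sigma_s(f)$.

Finally, $|\nu_A(f_1)|$ is at most the sum of $|f_1|$ over all $N$ samples. Its root mean square is thus at most $Nn^{-4s}\sigma_s(f)=O(\ell^{s-1/2})\sigma_s(f)$. This proves (ii).

\para{Stability} With probability $1-O(1/m)$ the redrawn sample is in a passive layer. It changes the input to at most two blocks, and we use the same randomness for all others. Then $W_0$ moves by at most $4$. So the Gaussian noise can be coupled to make $W_0+\xi$ equal in the two runs with probability $1-O(1/m)$. In that case the same active blocks are kept, and the outputs differ in at most $4K$ points.
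\end{proof}

\subsection{The Two Subroutines}\label{sec:sub}
\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Divide the active copies into two batches, each with one pair $(Y_Q',Y_Q'')$ per $Q$. Choosing one member of a pair contributes its midpoint plus $\pm\Delta_Q$, where $\Delta_Q=(Y_Q'-Y_Q'')/2$. Let $b_j$ be the sum of the midpoints in batch $j$. Batch $1$ will cancel $y=W_0+\xi+b_2$, and batch $2$ will cancel $y=b_1$. In both cases $y$ is independent of the batch that cancels it.

Fix a batch. Let $\lambda=m^4$, $\Sigma=\sum_Q\mathrm{Cov}(Y_Q)$ and $G=\lambda I+\sum_Q\Delta_Q\Delta_Q^\top$, so that $\E G=\lambda I+\Sigma/2$. Conjugate by $(\E G)^{-1/2}$, split the deterministic term into small pieces, and apply (T2). Except with negligible probability $G\succeq\E G/2$, and then
\[
\mathrm{Cov}(y)\preceq B\Sigma+m^2I\preceq8mG.
\]
Condition on such a batch. For $\|\theta\|\le1$, the variable $\langle G^{-1}\theta,y\rangle$ is a sum of a Gaussian and independent centered terms bounded by $1/\lambda$. Its variance is at most $8m\,\theta^\top G^{-1}\theta\le8m^{-3}$. By Bernstein's inequality,
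\begin{equation}\label{eq:ridge}
\Pr[|\langle G^{-1}\theta,y\rangle|>1]\le\negl.
\end{equation}
Set $x_Q=-\langle G^{-1}\Delta_Q,y\rangle$. By \eqref{eq:ridge}, all $x_Q$ lie in $[-1,1]$ except with negligible probability, in which case we choose arbitrarily. Also $y+\sum_Qx_Q\Delta_Q=\lambda G^{-1}y$. By \eqref{eq:ridge} again, this vector has size at most $m^4$ in a fixed direction.

Round $x$ to signs by (T1), which adds at most $m$ in that direction. Now $W$ is the sum of the two rounded vectors minus $\xi$, and $|\langle\theta,\xi\rangle|\le m^2$. Each of these bounds fails with negligible probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Identify $Q$ with $[-1,1]^d$. By Archimedes' theorem, the height of a uniform point on $S^2$ is uniform in $[-1,1]$. Adding independent random longitudes therefore lifts the samples to uniform points of $(S^2)^d$. Consider the mean-zero polynomials on $(S^2)^d$ of degree less than $r$ on each sphere. Let $\varphi:(S^2)^d\to\R^b$ list an orthonormal basis of them, scaled so that $\|\varphi\|\le1$. Put $\eta=n^{-r-1}$. To get the bound on $\nu(p)$, it suffices to select $K$ points with $\|\sum\varphi\|=O(\eta)$.

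First apply a uniformly random rotation $U\in SO(3)^d$ to all the points, and select using the rotated points only. This does not change $\|\sum\varphi\|$. The rotated points are independent of $U$. So each selected point is uniform once rotated back, even conditionally on success. This gives $\E\nu=0$.

Let $J=B^9$. Apply Lemma~\ref{lem:bal} to $(K-J)/B$ families of copies of $\varphi$. It selects $K-J$ points whose sum $W$ has norm $O(m^4)\le\sqrt J/2$, except with negligible probability. Next take $J$ fresh pairs of points. Let $X$ count the ways to choose one point per pair so that $\|W+\sum\varphi\|\le\eta$. By (T3), $\E X=\Omega(2^J\eta^bJ^{-b/2})$, which exceeds every fixed power of $J$. Given one choice, a choice that differs in $j$ places contains $j$ independent new points. So (T3) also gives
\[
\frac{\E X^2}{\E X}\le\sum_{j<j_0}\binom Jj+O(\eta^b)\sum_{j\ge j_0}\binom Jj j^{-b/2}=O(\E X).
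\]
Hence $\Pr[X>0]=\Omega(1)$. We make $m^2$ independent attempts, so all fail with negligible probability. They use $2m^2J=O(K/m)$ points.

To search, round the vectors $\varphi$ to a grid of mesh $\eta/J$ and run dynamic programming over the $\poly(n)$ possible partial sums. Whenever $X>0$, this finds a choice of accuracy $O(\eta)$.
\end{proof}

\section{Lower Bound for Stable Algorithms}\label{sec:stable}

The exact exponent comes from a one-dimensional estimate.

\begin{lemma}\label{lem:small}
Let $x_1,\dots,x_t$ be i.i.d.\ uniform in $[0,1]$, and fix signs $\epsilon_a$ with sum zero. Put $G(y)=\frac12\sum_a\epsilon_a(y-x_a)_+^2$. For $0<\lambda\le1$,
\[
\Pr\Big[\sup_{[0,1]}|G|\le\lambda^2\Big]\le t!\,(4\lambda)^t\,(1+\ln(1/\lambda))^{t/2}.
\]
\end{lemma}
\begin{proof}
Fix the order of the points. Let $u_a$ be the length of the gap to the right of the $a$-th point. The change of variables to $(u_1,\dots,u_t)$ preserves volume. On gap $a$ we have $G''=S_a$, the sum of the first $a$ signs. Suppose $|G|\le\lambda^2$.

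If $S_a\ne0$, a second difference across the gap gives $u_a^2/4\le4\lambda^2$, so $u_a\le4\lambda$.

If $S_a=0$, then $S_{a-1}=\pm1$, and $G$ is linear on gap $a$ with slope $\sum_{b<a}S_bu_b$. This slope is at most $2\lambda^2/u_a$ in absolute value. Given $u_1,\dots,u_{a-2}$, the pair $(u_{a-1},u_a)$ therefore lies in a set of area at most
\[
\int_0^1\min(4\lambda,4\lambda^2/u)\,du=4\lambda^2(1+\ln(1/\lambda)).
\]
These pairs of indices are disjoint. Integrate from the last variable to the first, and sum over the $t!$ orders.
\end{proof}

Let $H$ be the $1$-periodic mean-zero function with $H'''=\delta_0-1$. Let $H_\ell=H*\psi_\ell$, where $\psi$ is an even, smooth, compactly supported probability density and $\psi_\ell(x)=\psi(x/\ell)/\ell$. Since $H''$ is bounded, $\|H-H_\ell\|_\infty=O(\ell^2)$. Call an $n$-set $A$ \emph{$\ell$-good} if
\[
\Big|\sum_{z\in A}H_\ell(y-z_i)\Big|\le m^2\ell^2\qquad\text{for all $y$ and all $i\in[d]$.}
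\]

\begin{lemma}[Isolation]\label{lem:iso}
Fix $\gamma>0$ and let $\ell=n^{-1/d-\gamma}$. With probability $1-o(1)$, any two distinct $\ell$-good subsets of a pool of $O(n)$ samples differ in more than $n^{\gamma/4}$ points.
\end{lemma}
\begin{proof}
Suppose two of them differ in $t\le n^{\gamma/4}$ points. Give these points signs $\epsilon_a$ according to which set contains them; the signs sum to zero. Fix a coordinate, with values $x_1,\dots,x_t$. The function $F(y)=\sum_a\epsilon_aH(y-x_a)$ is $O(tm^2\ell^2)$ everywhere, and $F'''=\sum_a\epsilon_a\delta_{x_a}$.

Divide the circle into $2t$ equal arcs. One of them, starting at $y_0$ say, contains no $x_a$. On that arc $F$ equals a quadratic $P$, so $|P|=O(t^3m^2\ell^2)$ on $[y_0,y_0+1]$. After cutting the circle at $y_0$, the difference $F-P$ is the function $G$ of Lemma~\ref{lem:small}.

Apply that lemma with $\lambda=O(t^{3/2}m\ell)$ and sum over $y_0$. For fixed indices and signs, the event in one coordinate has probability at most $(Ct^3m^2\ell)^t$. The $d$ coordinates are independent, and there are at most $(Cn)^t$ choices of indices and signs. The total probability is at most
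\[
\sum_{1\le t\le n^{\gamma/4}}\big(Cn\,(Ct^3m^2\ell)^d\big)^t=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For (i), put $\ell=n^{-\beta/(r-1)}$. The function $z\mapsto H_\ell(y-z_i)$ has mean zero and $V_r=O(\ell^{3-r})$. If $e_r(A)\le n^{-1-\beta}$, its sum over $A$ is $O(\ell^{r-1}\ell^{3-r})$, so $A$ is $\ell$-good. Lemma~\ref{lem:iso} gives the first claim.

For (ii) we may assume $s\ge2$, since $\sigma_s$ increases with $s$. Put $\ell=n^{-\beta/s}$. Expand $H_\ell$ in its Fourier series and apply the assumed guarantee to each sine and cosine:
\[
\E\sup_y\Big|\sum_{z\in A}H_\ell(y-z_i)\Big|\le O(\ell^s)\sum_{k\ge1}k^{s-3}|\widehat\psi(k\ell)|=O(m\ell^2).
\]
By Markov's inequality, the output is $\ell$-good with probability $1-o(1)$.

In either case, consider the two runs in the definition of stability. Both outputs lie in a pool of $N+1$ samples, and both are $\ell$-good with probability $1-o(1)$. With probability $n/N=\Omega(1)$, the first run selected the sample that is redrawn, so the outputs are distinct. By Lemma~\ref{lem:iso}, they then differ in $n^{\Omega(1)}$ points with probability $\Omega(1)$, under any coupling.
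\end{proof}

\section{Lower Bound for Polynomial-Time Algorithms}\label{sec:lwe}

Sparse LWE was introduced by Jain, Lin and Saha \cite{JLS24}. We use it with constant sparsity $k$ and inverse-polynomial noise. For an integer $c\ge1$ and a dimension $D$, let $q$ be a prime in $[D^{2c},2D^{2c}]$. An \emph{equation} is a pair $(a,b)$ with label $b=\langle a,v\rangle+e\bmod q$. The vector $a\in\Z_q^D$ has a uniformly random support of size $k$ and uniform nonzero entries. The noise $e$ is a rounded Gaussian of standard deviation $qD^{-c}$. The secret $v$ is shared by all equations. A \emph{uniform} secret is uniform in $\Z_q^D$, and a \emph{short} one is uniform in $\{1,\dots,D\}^D$.

\begin{assumption}\label{as:lwe}
For every $c$ there is $k$ such that no polynomial-time algorithm distinguishes $D^c$ independent equations from ones with uniformly random labels, with advantage $1/2$, for infinitely many $D$.
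\end{assumption}

See \cite{JLS24,BBTV24} for cryptanalysis and low-degree evidence with uniform secrets. The short-secret version is a separate, less studied assumption, and we know no reduction between the two.

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $M$ be the largest power of two at most $n^{\beta/(4r)}$. Take $c$ large in terms of $r,\kappa,\beta$, take $k$ from the assumption, and let $D=kM$. Split the indices into $k$ groups of size $M$, and keep the equations whose support meets every group. A constant fraction survive. Each has independent uniform positions $\iota_1,\dots,\iota_k\in\{0,\dots,M-1\}$ in the groups, with coefficients $a_1,\dots,a_k$.

Without reading the labels, we will convert equations into $2N$ points whose joint law is $o(1)$-close to i.i.d.\ uniform. For true labels, with probability $1-o(1)$, every point $z$ will satisfy
\begin{equation}\label{eq:label}
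b/q\equiv g(z)+O(n^{-2})\pmod 1,
\end{equation}
where $g$ depends only on the secret and $\|g\|=O(M^{2r})=O(n^{\beta/2})$. Coordinates that the conversion does not use are filled in uniformly.

Given such a conversion, run the selection algorithm on each half of the points to get $A$ and $A'$. Accept if $\sum_Ab/q-\sum_{A'}b/q$ is within $1/10$ of an integer. For true labels, this quantity is congruent to $n\,\err(A,g)-n\,\err(A',g)+o(1)$, so we accept with probability at least $4/5-o(1)$. For random labels we accept with probability $1/5+o(1)$. This contradicts the assumption.

\para{Uniform Secrets} Lift $a_i$ to a random integer in $[0,M^{5c})$ of the same residue. The lift is $O(1/q)$-close to uniform. Write it as $\sum_{j<5c}a_{ij}M^j$. Use the numbers $\iota_i$ and $a_{ij}$ as the leading base-$M$ digits of $k(5c+1)$ coordinates of $z$, and draw the other digits uniformly. With $\{\cdot\}$ the fractional part, \eqref{eq:label} holds for
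\[
g(z)=\sum_{i,j}\{a_{ij}M^jv_{i,\iota_i}/q\}.
\]
Each summand is bounded and involves only Haar levels $|\bj|\le2\log_2M$. So $\|g\|_{\mathsf H,r}=O(M^{2r})$.

\para{Short Secrets} Let $\phi(u)=(4u(1-u))^{r+1}$ and
\[
g(z)=\sum_{i=1}^kv_{i,\lfloor Mz_i\rfloor}\,\phi(\{Mz_i\}).
\]
This is a sum of periodic $C^r$ functions of one variable, so $V_r(g)$ and $\sigma_r(g)$ are $O(DM^r)=O(M^{2r})$. Put $\alpha_i=(a_i+\zeta_i)/q$ with $\zeta_i$ uniform in $[0,1)$. Over all equations, these numbers are jointly $O(D^c/q)$-close to uniform.

Let $P$ be the density of $(\phi(u_1),\dots,\phi(u_k))$ for uniform $u$, and let $\theta=1/(2r+2)$. Its one-dimensional singularities have orders $1-1/(r+1)$ and $1/2$, so $\int P^{1+\theta}=O(1)$. Accept an equation with probability $\min(1,P(\alpha)N^{-2/\theta})$. For uniform $\alpha$, the accepted law is within $\int_{P>N^{2/\theta}}P=O(N^{-2})$ of $P$. Obtaining $2N$ acceptances takes $O(N^{1+2/\theta})\le D^c$ equations with probability $1-o(1)$.

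For an accepted equation, choose $u_i$ uniformly from the two solutions of $\phi(u_i)=\alpha_i$, and set $z_i=(\iota_i+u_i)/M$. Then $g(z)=\langle a,v\rangle/q+O(D/q)$, which gives \eqref{eq:label}.
\end{proof}

\appendix
\section{Comparison with Unrestricted Selection}

We deduce Proposition~\ref{prop:exist} from the following statement by digit interlacing \cite{Dic08}.

\begin{lemma}\label{lem:net}
Fix $D\ge1$ and let $h=m-\lceil(5D+9)\log_2m\rceil$. Except with negligible probability, $(1+\varepsilon)n$ samples in $[0,1)^D$ contain an $n$-set $A$ with $\nu_A(\chi)=0$ for all Haar functions of level $|\bj|\le h$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $D=rd$. For $a\in[r]$, regard digit $r(j-1)+a$ of $z_i$ as digit $j$ of a new coordinate $(i,a)$. The samples remain uniform. Take $A$ from Lemma~\ref{lem:net}, and let $F$ be $f$ in the new coordinates.

A Haar function of level $\bj$ is odd under flipping each digit that defines its sign. The alternating sum of $F$ over these flips is a mixed finite difference of $f$. It has at most $r$ steps in each variable, and the product of the step lengths is $O(2^{-r|\bj|})$. Writing it as an integral of a derivative gives
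\[
\sum_{\chi\text{ of level }\bj}|\langle F,\chi\rangle|=O(2^{-r|\bj|})V_r(f).
\]
Every dyadic box of volume $2^{-h}$ holds exactly $2^{m-h}=\tO(1)$ points of $A$. So $|\nu_A(\chi)|=\tO(1)$ when $|\bj|>h$. Since $f$ is continuous, averages of $F$ over shrinking dyadic cubes converge uniformly to $F$. Using $\|\chi\|_2^2\ge2^{-|\bj|}$, we get
\[
|\nu_A(f)|\le\tO(1)\sum_{|\bj|>h}2^{-(r-1)|\bj|}V_r(f)=\tO(n^{1-r})V_r(f).\qedhere
\]
\end{proof}

To prove Lemma~\ref{lem:net}, we run two walks on the Haar discrepancies and show that their endpoints can cancel exactly. The walks combine the Haar feedback of \cite{DFGR19} with the idea of a prescribed stationary law from \cite{LSS22}. The vectors $v^k$ below play the role of local decodability in \cite{KLP17}.

\subsection{The Lattice and a Log-Sobolev Inequality}
List the Haar functions with $1\le|\bj|\le h$ as $\chi_1,\dots,\chi_M$, in order of nondecreasing $|\bj|$. Let $\chi_k$ have support $R_k$ of volume $p_k\ge2^{-h}$, and put $g_k=2^{|S|}$, with $S$ as in Section~\ref{sec:prelim}. There are at most $L=m^D$ levels, so $\Phi=(\chi_k)_k$ satisfies $\|\Phi(z)\|_1\le L$. Let $\Gamma$ be the group of vectors $\nu(\Phi)$, where $\nu$ is a finitely supported integer measure with total mass divisible by $2^h$.

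For $z$ uniform in $R_k$, put $v^k=\sum_{z'}\chi_k(z')\Phi(z')\in\Gamma$. Here $z'$ runs over the $g_k$ points obtained by flipping any of the digits that define the sign of $\chi_k$. The entry $v^k_l$ vanishes unless the level of $\chi_l$ dominates that of $\chi_k$ coordinatewise. Together with orthogonality, this gives
\[
v^k_l=0\ \ (l<k),\qquad v^k_k=g_k,\qquad \E v^k_l=0\ \ (l>k).
\]
The probability $q_{kl}=\Pr[v^k_l\ne0]$ is at most $g_k|R_k\cap R_l|/p_k$, and is zero unless $p_l\le p_k$. So the row and column sums of $(q_{kl})$ are $O(L)$.

Suppose $w=\nu(\Phi)\in\Gamma$ vanishes before position $k$. Let $R\subset R_k$ be the box where the digits defining $\chi_k$ are zero. Expanding $1_R$ in the Haar basis gives $\nu(R)=|R|\nu(1)+w_k/g_k$, so $w_k\in g_k\Z$. Thus within a coset of $\Gamma$, given $w_{<k}$, the coordinate $w_k$ ranges over exactly one coset of $g_k\Z$.

Let $\tau=m^{2D+2}$, $\mu_k(u)=\frac{g_k}{\pi\tau}\operatorname{sech}(u/\tau)$ and $\mu(w)=\prod_k\mu_k(w_k)$. By Poisson summation, $\mu_k$ has mass $1\pm\negl$ on each coset of $g_k\Z$. Hence so does $\mu$ on each coset of $\Gamma$. Also $|\log\mu(w+v)-\log\mu(w)|\le\|v\|_1/\tau$, so shifts of $\ell_1$ norm $O(L)$ change $\mu$ by a factor $1+o(1)$.

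For a finitely supported law $\rho$ on a coset of $\Gamma$, put $F=\rho/\mu$ and
\[
\mathcal H(\rho)=\sum_w\rho(w)\log F(w),\qquad \cE_v(\rho)=\sum_w\mu(w)\big(\sqrt{F(w+v)}-\sqrt{F(w)}\big)^2 .
\]
Let $\cE(\rho)$ be the average of $\cE_{\Phi(z)-\Phi(z')}(\rho)$ over independent uniform $z,z'$.

\begin{lemma}\label{lem:lsi}
$\mathcal H(\rho)\le O(m^2\tau^2L2^h)\,\cE(\rho)+\negl\cdot\sum_k\E_\rho\cosh(w_k/8\tau)$.
\end{lemma}
\begin{proof}
Let $\bar\mu_k$ be $\mu_k$ normalized on the coset determined by $w_{<k}$. Let $\mathcal H_k$ be the expected relative entropy of $\rho(w_k\mid w_{<k})$ with respect to $\bar\mu_k$. The chain rule gives $\mathcal H(\rho)=\sum_k\mathcal H_k\pm\negl$.

\para{One Coordinate} Each tail of $\bar\mu_k$ is at most $O(\tau)$ times its first term. By Cheeger's inequality, $\bar\mu_k$ has Poincar\'e constant $O(\tau^2)$ for steps of length $g_k$. A density $x$ with respect to $\bar\mu_k$ satisfies $\log x(u)\le|u|/\tau+O(\log\tau)$. On $|u|\le m^2\tau$ we use
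\[
x\log x-x+1\le O(1+\log^+x)(\sqrt x-1)^2\quad\text{and}\quad \E(\sqrt x-1)^2\le2\operatorname{Var}\sqrt x.
\]
Elsewhere we use $x\log x-x+1\le x\log^+x+1$. This yields
\begin{equation}\label{eq:one}
\mathcal H_k\le O(m^2\tau^2)\,\mathcal D_k+\negl\cdot\E_\rho\cosh(w_k/8\tau),\qquad
\mathcal D_k=\sum_a\big(\sqrt{\rho_k(a^+)}-\sqrt{r_k(a)\rho_k(a)}\big)^2 .
\end{equation}
Here $\rho_k$ is the law of $w_{\le k}$, the point $a^+$ is $a$ with $g_k$ added to $a_k$, and $r_k(a)=\mu_k(a_k+g_k)/\mu_k(a_k)$.

\para{Passing to Marginals} With $v=v^k$, define
\[
\Theta_k(a)=\E_\rho\Big[\E_v\prod_{l>k}\frac{\mu_l(w_l+v_l)}{\mu_l(w_l)}\ \Big|\ w_{\le k}=a\Big].
\]
We have $2\cE_v\ge\sum_w\big(\sqrt{\rho(w+v)}-\sqrt{\rho(w)\mu(w+v)/\mu(w)}\big)^2$. The triangle inequality in $L^2$, taken over $v$ and $w_{>k}$, gives $2\E\,\cE_v\ge\sum_a(\sqrt{\rho_k(a^+)}-\sqrt{r_k\rho_k\Theta_k(a)})^2$. Hence
\begin{equation}\label{eq:marg}
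\mathcal D_k\le4\E\,\cE_{v^k}+4\E_\rho(\Theta_k-1)^2.
\end{equation}

For the first term, write $v^k=\sum_{z'}\chi_k(z')(\Phi(z')-\Phi(\zeta))$ with $\zeta$ an independent uniform point. Each $z'$ is uniform in $R_k$, and the supports at one level partition the cube. The triangle inequality along these $g_k$ shifts gives $\sum_k\E\,\cE_{v^k}=O(L2^h)\,\cE$.

For the second term, telescope the product. Then $\Theta_k-1=\sum_{l>k}\E_\rho[\phi_l(w_l)\mid w_{\le k}]$, where for fixed $w_{<l}$
\[
\phi_l(u)=\E_v\Big[\Big(\frac{\mu_l(u+v_l)}{\mu_l(u)}-1\Big)\prod_{k<l'<l}\frac{\mu_{l'}(w_{l'}+v_{l'})}{\mu_{l'}(w_{l'})}\Big].
\]
The first factor is $-(v_l/\tau)\tanh(u/\tau)+O(v_l^2/\tau^2)$, and the product is $1+O(L/\tau)$. Since $\E v_l=0$, we get $\|\phi_l\|_\infty=O(q_{kl}L/\tau^2)$. Moreover $\phi_l$ has negligible mean under $\bar\mu_l$, because all cosets have mass $1\pm\negl$. Pinsker's inequality and Cauchy--Schwarz now give
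\[
\E_\rho(\Theta_k-1)^2\le O(L^3/\tau^4)\sum_{l>k}q_{kl}\mathcal H_l+\negl .
\]
Sum \eqref{eq:one} and \eqref{eq:marg} over $k$. The terms $\Theta_k$ contribute $O(m^2L^4/\tau^2)\sum_l\mathcal H_l=O(m^{-2})\sum_l\mathcal H_l$, which is absorbed on the left.
\end{proof}

\subsection{The Walk}
Let $\delta=L/\tau$. For $\Delta=(\Phi(z)-\Phi(z'))/2$, let $\mathsf A$ average the shifts by $\pm\Delta/2$. Put $\mathsf D=I-\mathsf A^2$ and $J=\mathsf A\sum_{0\le i<m^2}\mathsf D^i\mu$.

The function $\zeta\mapsto\mu(w+\zeta\Delta)/\mu(w)$ is analytic and bounded by $e^2$ on $|\zeta|\le1/\delta$, since $|\tanh|\le2$ within distance $1$ of the real axis. The operator $\mathsf D^i$ is $(-1/4)^i$ times a central difference of order $2i$. So Cauchy's estimates give $|\mathsf D^i\mu|\le8(2i\delta)^{2i}\mu$ for $1\le i\le m^2$. It follows that
\[
J=(1+O(\delta^2))\mu,\qquad \mathsf AJ=\mu-\mathsf D^{m^2}\mu=(1\pm\negl)\mu .
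\]
Let the kernel $P$ move $w$ to $w\pm\Delta$ with probability $J(w\pm\Delta/2)/(2\mathsf AJ(w))$. It is reversible for $\mathsf AJ$, so $\mu P=(1\pm\negl)\mu$.

\para{Entropy Loss} Each state $w'$ has predecessors $w'\pm\Delta$, with conditional weights $1/2+o(1)$ under $\mu$. The difference $\mathcal H(\rho)-\sum\rho P\log(\rho P/\mu P)$ equals $\sum_{w'}\mu P(w')\operatorname{Ent}(F)$, the entropy being taken over those predecessors. Since $\operatorname{Ent}(F)\ge\operatorname{Var}\sqrt F$,
\begin{equation}\label{eq:loss}
\mathcal H(\rho P)\le\mathcal H(\rho)-\tfrac15\cE_{2\Delta}(\rho)+\negl .
\end{equation}

\para{Tails} The chosen sign has mean $-\frac1{2\tau}\sum_l\Delta_l\tanh(w_l/\tau)+O(\delta^2)$. For a fresh uniform pair, $\E\Delta_k\Delta_l=\frac12p_k1_{k=l}$ and $\E|\Delta_k|\le p_k$. As $\delta^2=o(1/\tau)$, the increment of $w_k$ has mean $-\frac{p_k}{4\tau}(\tanh(w_k/\tau)+o(1))$ and second moment $p_k/2$.

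Put $U=\cosh(w_k/8\tau)$ and $a=p_k/(64\tau^2)$. Expand to second order, separating the cases $|w_k|\le16\tau$ and $|w_k|>16\tau$. The expected value of $U$ after a step is at most $(1-a)U+8a$. So for a walk started at $y$,
\begin{equation}\label{eq:tail}
\E\cosh(w_k/8\tau)\le9\qquad\text{at all times }t\ge8\tau|y_k|/p_k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $T=\lfloor\varepsilon n/2\rfloor$. Keep $n-2T$ samples, with feature sum $b_0$. Form two batches of $T$ pairs from further samples, and let $b_j$ be the sum of the feature midpoints in batch $j$. Run one walk on batch $1$ from $y=b_0+b_2$, and another on batch $2$ from $y=b_1$. Each sign selects one member of a pair. The two endpoints add up to $\sum_{z\in A}\Phi(z)\in\Gamma$, where $A$ is the resulting $n$-set.

Each start $y$ is independent of its batch. By Bernstein's inequality, $|y_k|\le m\sqrt{np_k}$ for all $k$, except with negligible probability. Condition on such a start. Since $8\tau m\sqrt{n2^h}=o(T)$, the bound \eqref{eq:tail} holds for all $t\ge T/2$.

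Let $\rho_t$ be the law of the walk at time $t$, given the first $t$ pairs. The next pair is independent of $\rho_t$. For $t\ge T/2$, Lemma~\ref{lem:lsi} and \eqref{eq:loss} therefore give
\[
\E\mathcal H(\rho_{t+1})\le(1-\gamma)\E\mathcal H(\rho_t)+\negl,\qquad \gamma=\Omega\big(1/(m^2\tau^2L2^h)\big)=\Omega(m^3/n).
\]
Always $\mathcal H(\rho_t)\le\poly(n)$, so $\E\mathcal H(\rho_T)\le\negl$.

By Markov's and Pinsker's inequalities, except with negligible probability, both final laws are within total variation $1/3$ of $\mu$ normalized on their cosets. These cosets are negatives of each other, and $\mu$ is even. Hence some endpoint of the first walk is the negative of an endpoint of the second. The corresponding set $A$ has $\sum_{z\in A}\Phi(z)=0$.
\end{proof}

\end{document}
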